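\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}_0}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sp}{|\mathbb{S}^{N-1}|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\lmb}{\lambda}
\newcommand{\tn}{\widetilde{\nabla}}

\title{$H^\infty$-control for a parabolic system with critical Hardy potential: a sharp condition on the convection and a Weyl law for the number of actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $H^\infty$-control problem for a parabolic equation with convection and an inverse-square potential, up to the critical Hardy constant, in a bounded domain of $\R^N$, $N\geq3$. Cazacu, Marinoschi and Rugin\u{a} treated the critical case for small bounded fields with bounded divergence. We obtain the Riccati feedback, at every attainable attenuation level, for a class of unbounded fields that contains all of $L^N(\log L)^{2N-1}$. This exponent and the constant defining the class are optimal. No fixed number of actuators attains every level $\gamma>0$. When their shapes and amplitudes are free, the least number needed is $(c_N|\omega_1\cap\Om_C|+o(1))\gamma^{-N/2}$ as $\gamma\to0$, where $c_N$ is the Weyl constant and $\omega_1$, $\Om_C$ are the perturbed and the observed open sets.
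\end{abstract}

\section{Introduction}

\quad In $H^\infty$-control one looks for a feedback that stabilizes a system and keeps the $L^2$-gain from an unknown perturbation to a given output below a level $\gamma$. Two questions arise: which levels can be reached with the available actuators, and how the feedback is computed.

The subject began with Zames \cite{zames}. For infinite-dimensional systems, the existence of a suitable state feedback was shown to be equivalent to the solvability of an algebraic Riccati equation in \cite{vanKeulen} for bounded control operators, in \cite{barbu} for hyperbolic boundary control, and in \cite{marinoschi} for parabolic systems, with applications to subcritical Hardy potentials. The later papers \cite{marinoschi2,marinoschi3} construct and approximate the Riccati operator for Hilbert--Schmidt data, under a sign condition on the quadratic term. That condition fails when a perturbation of infinite rank is opposed by finitely many controls, as it is here.

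This paper is concerned with the equation
\begin{equation}\label{eq:intro}
y_t-\Delta y-\lmb\frac{y}{|x|^2}-a(x)y-v\cdot\nabla y=\chi_{\omega_1}w+\sum_{j=1}^m b_j(x)u_j(t)\quad\text{in }(0,\infty)\times\Om,
\end{equation}
where $\Om\subset\R^N$, $N\ge3$, is a smooth bounded domain containing the origin and $a\in L^\infty(\Om)$. The perturbation $w$ acts on a nonempty open set $\omega_1\subset\subset\Om$, and the state is observed on a nonempty open set $\Om_C$. The range of $\lmb$ is dictated by the Hardy inequality
\begin{equation}\label{eq:hardy}
\int_\Om|\nabla y|^2dx\ge H_N\int_\Om\frac{y^2}{|x|^2}dx,\quad\forall y\in H_0^1(\Om),\qquad H_N:=\Big(\frac{N-2}{2}\Big)^2 .
\end{equation}
Above $H_N$, positive solutions of the heat equation with this potential blow up instantly \cite{baras}. At $\lmb=H_N$ the energy no longer controls $\|\nabla y\|_2$ (see \cite{VazquezZuazua}), which makes the convection term delicate.

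The closest earlier work is that of Cazacu, Marinoschi and Rugin\u{a} \cite{CMR}. They study \eqref{eq:intro} with $m=1$ and with $v$ and $\nabla\cdot v$ bounded. For $\lmb=H_N$ they also require $\|v\|_\infty$ to be small \cite[Theorem 4.2]{CMR}. We improve their result in two directions.

The first concerns the convection. We make no assumption on $\nabla\cdot v$. For $\lmb<H_N$ we admit every $v\in L^N$. For $\lmb=H_N$ we attach to a function $f$ a number $\kappa(f)$, defined in \eqref{eq:kappa}, which vanishes on $L^N(\log L)^{2N-1}$ and hence on $L^p$ for $p>N$. We admit every $v\in L^N$ such that, near the origin, $\kappa$ is finite for $|v|$ and is less than $\frac1{2(N-2)}$ for the component of $v$ pointing to the origin (Theorem \ref{thm:crit}). This is sharp: there is a field with $\kappa=\frac1{2(N-2)}$, lying in $L^N(\log L)^\beta$ for all $\beta<2N-1$, for which the operator generates no $C_0$-semigroup (Theorem \ref{thm:sharp}).

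The second concerns the level. Theorems 3.1 and 4.2 of \cite{CMR} are formulated for arbitrary $\gamma>0$. Their proofs, however, check the hypotheses of \cite[Theorem 3.1]{marinoschi}, which gives the Riccati feedback only if some feedback already attains $\gamma$. We show that this proviso is necessary, since a given number of actuators never attains all levels. Every level does become attainable if enough actuators $b_j\in L^2(\Om)$ may be chosen freely. For the fields above, their least number $m_*(\gamma)$ satisfies
\begin{equation}\label{eq:weylintro}
\lim_{\gamma\to0}\gamma^{N/2}m_*(\gamma)=c_N\,|\omega_1\cap\Om_C|,\qquad c_N:=\frac{|B(0,1)|}{(2\pi)^N}
\end{equation}
(Theorem \ref{thm:weyl}). For disjoint Lipschitz sets we give two-sided bounds in terms of the way the sets touch (Theorem \ref{thm:contact}). For instance, $m_*(\gamma)$ is of order $\gamma^{-(N-1)/2}$ for complementary sets and of order $\gamma^{-(N-1)/4}$ for two externally tangent balls.

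The number of actuators needed for stabilization alone is studied in \cite{badra}, and actuator design for other criteria in, e.g., \cite{trelat}. For a negative self-adjoint generator with the whole state observed, the optimal level is known in closed form \cite{bergeling}. We do not know of an earlier result like \eqref{eq:weylintro} with localized perturbation and observation.

Section 2 sets up the problem. Sections 3 and 4 treat the subcritical and the critical case, and Section 5 deals with small levels $\gamma$.

\section{Formulation of the $H^\infty$-control problem and preliminaries}

\quad Throughout, $\Om\subset\R^N$, $N\ge3$, is bounded, open, connected and smooth, $0\in\Om$, and
\[
0\le\lmb\le H_N,\qquad a\in L^\infty(\Om),\qquad v\in (L^N(\Om))^N .
\]
The sets $\omega_1\subset\subset\Om$ and $\Om_C\subset\Om$ are open and nonempty, with characteristic functions $\chi_1$ and $\chi_C$. We write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the scalar product and norm of $H:=L^2(\Om)$, and $B(x,r)$ for open balls. Spaces are real and are complexified when spectra are discussed. We put $\nu:=\frac{N-2}2$ and $\DD:=C_c^\infty(\Om\setminus\{0\})$.

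Let $V$ be the completion of $\DD$ in the norm
\[
\|y\|_V^2:=\int_\Om\Big(|\nabla y|^2-\lmb\frac{y^2}{|x|^2}\Big)dx .
\]
For $\lmb<H_N$ this is $H_0^1(\Om)$, and for $\lmb=H_N$ it is the larger space $\mathcal H$ of \cite{VazquezZuazua,CMR}. In both cases $V\subset H$ with dense and compact injection \cite{VazquezZuazua}. An integration by parts gives
\begin{equation}\label{eq:tn}
\|\tn y\|_2^2=\int_\Om\Big(|\nabla y|^2-H_N\frac{y^2}{|x|^2}\Big)dx,\quad y\in\DD,\qquad\text{where }\ \tn y:=\nabla y+\nu\frac{x}{|x|^2}y .
\end{equation}
Since $\tn(\eta y)=\eta\tn y+y\nabla\eta$, multiplication by a Lipschitz function $\eta$ is bounded on $V$. It is bounded from $V$ to $H_0^1(\Om)$ if $\eta$ vanishes near the origin.

For $y,\varphi\in\DD$ define
\begin{equation}\label{eq:form}
\alpha(y,\varphi):=\int_\Om\Big(\nabla y\cdot\nabla\varphi-\lmb\frac{y\varphi}{|x|^2}-ay\varphi-(v\cdot\nabla y)\varphi\Big)dx .
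\end{equation}
Under the hypotheses of Sections 3 and 4 we shall find $\theta>0$ and $s_0\ge0$ such that, on $\DD$,
\begin{align}
\|vy\|_2^2&\le\eps\|y\|_V^2+C_\eps\|y\|_2^2\quad\text{for every }\eps>0,\label{eq:E1}\\
|\alpha(y,\varphi)|&\le C\|y\|_V\|\varphi\|_V,\label{eq:E2}\\
\alpha(y,y)&\ge\theta\|y\|_V^2-s_0\|y\|_2^2.\label{eq:E3}
\end{align}
Given \eqref{eq:E2}, the form extends continuously to $V\times V$, and so do these estimates. Formula \eqref{eq:form} remains valid when one of the arguments vanishes near the origin. The operator $A=\Delta+\lmb|x|^{-2}+a+v\cdot\nabla$ is then defined by
\begin{equation}\label{eq:defA}
y\in D(A),\ Ay=f\iff y\in V,\ f\in H,\ \ \alpha(y,\varphi)=-(f,\varphi)_2\quad\forall\varphi\in V .
\end{equation}

For actuators $b_1,\dots,b_m\in H$ we set $U=\R^m$, $Z=H\times\R^m$ and
\[
B_1w=\chi_1w,\qquad B_2u=\sum_{j=1}^mu_jb_j,\qquad C_1y=(\chi_Cy,0),\qquad D_1u=(0,u).
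\]
Equation \eqref{eq:intro}, with the Dirichlet condition, becomes
\begin{equation}\label{eq:system}
y'=Ay+B_1w+B_2u,\qquad z=C_1y+D_1u,\qquad y(0)=y_0 .
\end{equation}
The output in \cite{CMR} has squared norm $\|\chi_Cy\|_2^2+|\Om\setminus\Om_C|u^2$. When $|\Om\setminus\Om_C|>0$, rescaling $u$ reduces it to our case $m=1$.

A feedback $F\in L(H,U)$ is \emph{stabilizing} if $A+B_2F$ generates an exponentially stable semigroup. In that case $G_F:L^2(\R_+;H)\to L^2(\R_+;Z)$ denotes the map $w\mapsto z$ for $u=Fy$ and $y_0=0$. Its norm is (see \cite[Section 2]{marinoschi})
\begin{equation}\label{eq:transfer}
\|G_F\|=\sup_{\operatorname{Re}s>0}\big\|(C_1+D_1F)(s-A-B_2F)^{-1}B_1\big\| .
\end{equation}

\begin{definition}
A feedback $F$ solves the $H^\infty$-control problem at level $\gamma$ if it is stabilizing and $\|G_F\|<\gamma$. The optimal level $\gamma_*\in[0,\infty]$ is the infimum of $\|G_F\|$ over all stabilizing $F$, with $\inf\emptyset=\infty$.
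\end{definition}

\begin{definition}
A stabilizing solution of the Riccati equation
\begin{equation}\label{eq:riccati}
A^*Py+P(A-B_2B_2^*P+\gamma^{-2}B_1B_1^*P)y+C_1^*C_1y=0,\quad\forall y\in D(A),
\end{equation}
is a solution $P=P^*\ge0$ in $L(H,H)\cap L(D(A),D(A^*))$ for which $A-B_2B_2^*P+\gamma^{-2}B_1B_1^*P$ and $A-B_2B_2^*P$ generate exponentially stable semigroups.
\end{definition}

The abstract result we use has the following hypotheses.

\medskip
\noindent$(i_1)$ $A$ generates an analytic $C_0$-semigroup, compact for $t>0$, and $B_1,B_2,C_1,D_1$ are bounded.

\noindent$(i_2)$ $(A,C_1)$ is exponentially detectable, that is, $A+KC_1$ generates an exponentially stable semigroup for some $K\in L(Z,H)$.

\noindent$(i_3)$ $D_1^*D_1=I$ and $D_1^*C_1=0$.

\begin{theorem}[{\cite[Theorem 3.1]{marinoschi}; see also \cite{vanKeulen}}]\label{thm:GM}
Assume $(i_1)$--$(i_3)$ and let $\gamma>0$. The $H^\infty$-control problem at level $\gamma$ has a solution if and only if \eqref{eq:riccati} has a stabilizing solution $P$. In that case $\tilde F=-B_2^*P$ solves it.
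\end{theorem}

The admissibility conditions in \cite{marinoschi} are automatic for bounded $B_2$, and the space $\mathcal X$ used there is then $D(A)$. We also need the Fattorini--Hautus test and Wolff's unique continuation theorem.

\begin{theorem}[see \cite{triggiani,badra}]\label{thm:hautus}
Let $\mathcal A$ have compact resolvent and generate an analytic semigroup on a Hilbert space, and let $B$ be a bounded control operator. There is a bounded $F$ such that $\mathcal A+BF$ is exponentially stable if and only if $\ker(\mu-\mathcal A^*)\cap\ker B^*=\{0\}$ whenever $\operatorname{Re}\mu\ge0$.
\end{theorem}

\begin{theorem}[\cite{wolff}; see also \cite{luwolff}]\label{thm:wolff}
Let $\OO\subset\R^N$, $N\ge3$, be open and connected. Let $y\in W^{2,2N/(N+2)}_{loc}(\OO)$, real or complex valued, satisfy $|\Delta y|\le f_0|y|+f_1|\nabla y|$ with $f_0\in L^{N/2}_{loc}(\OO)$ and $f_1\in L^N_{loc}(\OO)$. If $y$ vanishes on a nonempty open subset of $\OO$, then $y=0$ in $\OO$.
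\end{theorem}

\section{The subcritical case}

\quad For $\lmb<H_N$ the standing assumption $v\in (L^N(\Om))^N$ is enough.

\begin{theorem}\label{thm:sub}
Let $0\le\lmb<H_N$, $v\in(L^N(\Om))^N$ and $b_1,\dots,b_m\in H$. Then the following hold.
\begin{enumerate}
\item[(a)] System \eqref{eq:system} satisfies $(i_1)$--$(i_3)$.
\item[(b)] Equation \eqref{eq:riccati} has a stabilizing solution $P$ if and only if $\gamma>\gamma_*$. For such $\gamma$, the feedback $\tilde F=-B_2^*P$ solves the $H^\infty$-control problem.
\item[(c)] $\gamma_*<\infty$ if and only if no eigenfunction of $A^*$ with eigenvalue in $\{\operatorname{Re}\mu\ge0\}$ is orthogonal to all the $b_j$.
\item[(d)] $\gamma_*\ge\delta_m$, where $\delta_m>0$ does not depend on the choice of $b_1,\dots,b_m$.
\end{enumerate}
\end{theorem}

We start with the energy estimates. Write $v$ as the sum of a bounded field and a field of small $L^N$-norm. The H\"older and Sobolev inequalities then give
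\begin{equation}\label{eq:LN}
\|vy\|_2^2\le\eps\|\nabla y\|_2^2+C_\eps\|y\|_2^2,\qquad\forall y\in H_0^1(\Om),\ \forall\eps>0 .
\end{equation}
By \eqref{eq:hardy}, $\|y\|_V^2\ge(1-\lmb/H_N)\|\nabla y\|_2^2$. Since $|(v\cdot\nabla y,\varphi)_2|\le\|\nabla y\|_2\|v\varphi\|_2$, estimates \eqref{eq:E1}--\eqref{eq:E3} follow.

\emph{The rest of this section uses only \eqref{eq:E1}--\eqref{eq:E3}, and not the inequality $\lmb<H_N$.} We check the three hypotheses in turn.

\medskip
$(i_1)$ The operators $B_1,B_2,C_1,D_1$ are clearly bounded.

\begin{lemma}\label{lem:gen}
The operator $A$ has compact resolvent and generates an analytic semigroup which is compact for $t>0$. For $s>s_0$, the resolvent $R(s):=(s-A)^{-1}$ has norm at most $(s-s_0)^{-1}$.
\end{lemma}
\begin{proof}
The form $\alpha+s_0(\cdot,\cdot)_2$ is continuous and coercive on $V$. Hence $A$ generates an analytic semigroup \cite[Chapter 1]{ouhabaz}. The resolvent bound follows from the Lax--Milgram lemma and \eqref{eq:E3}. Since $R(s)$ is bounded from $H$ to $V$, it is compact on $H$, and so is $e^{At}=R(s)(s-A)e^{At}$ for $t>0$.
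\end{proof}

$(i_2)$ The damping $-k\chi_C$ used in \cite[Lemma 3.4]{CMR} does not compensate the convection term outside $\Om_C$ in an energy estimate. We rely on unique continuation instead.

\begin{lemma}\label{lem:detect}
Let $y\in D(A)$ and $\mu\in\mathbb C$, and suppose that $Ay=\mu y$ in a connected open set $\OO\subset\Om\setminus\{0\}$. If $y$ vanishes on a nonempty open subset of $\OO$, then $y=0$ in $\OO$. Consequently, $(A,C_1)$ is exponentially detectable.
\end{lemma}
\begin{proof}
We have $y\in H^1_{loc}(\OO)$ and
\[
\Delta y=(\mu-a-\lmb|x|^{-2})y-v\cdot\nabla y\in L^{2N/(N+2)}_{loc}(\OO).
\]
By interior regularity $y\in W^{2,2N/(N+2)}_{loc}(\OO)$, so Theorem \ref{thm:wolff} applies. Taking $\OO=\Om\setminus\{0\}$, we see that $\ker C_1$ contains no eigenfunction of $A$. Theorem \ref{thm:hautus} for the pair $(A^*,C_1^*)$ gives a bounded $K^*$ such that $A^*+C_1^*K^*$ is exponentially stable. Then so is $A+KC_1$.
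\end{proof}

$(i_3)$ This holds by the definition of $C_1$ and $D_1$.

\medskip
Thus (a) is proved, and (b) and (c) follow from Theorems \ref{thm:GM} and \ref{thm:hautus}. Assertion (d), as well as the lower bounds of Section 5, rests on the following form of the min-max argument for singular values.

\begin{lemma}\label{lem:test}
Let $s>s_0$, and let $E\subset H$ be a subspace of functions vanishing outside $\omega_1$, such that
\[
\|\chi_CR(s)w\|_2\ge c\|w\|_2,\qquad\forall w\in E .
\]
If $m<\dim E$, then $\gamma_*\ge c$ for every choice of $m$ actuators.
\end{lemma}
\begin{proof}
Let $F$ be stabilizing. Since $FR(s)$ takes values in $\R^m$, there is $w\in E\setminus\{0\}$ such that $y=R(s)w$ satisfies $Fy=0$. Then $(s-A-B_2F)y=w=B_1w$. By \eqref{eq:transfer}, $\|G_F\|\,\|w\|_2\ge\|\chi_Cy\|_2\ge c\|w\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}(d)]
Fix $s>s_0$ and put $\alpha_s=\alpha+s(\cdot,\cdot)_2$. Choose a ball $\BB$ with $\overline\BB\subset\omega_1\setminus\{0\}$ and $\Om_C\not\subset\overline\BB$. For $g\in\DD$, the Lax--Milgram lemma gives a unique $\varphi_g\in g+H_0^1(\BB)$ such that
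\[
\alpha_s(y,\varphi_g)=0,\qquad\forall y\in H_0^1(\BB).
\]
The trace of $\varphi_g$ on $\partial\BB$ is that of $g$. Hence the functions $\chi_\BB\varphi_g$ form an infinite-dimensional space $E_\infty$.

Let $w=\chi_\BB\varphi_g$ and $y=R(s)w$, and suppose that $\chi_Cy=0$. We have $Ay=sy$ in the connected set $\Om\setminus(\overline\BB\cup\{0\})$, which meets $\Om_C$. By Lemma \ref{lem:detect}, $y$ vanishes there, so $y\in H_0^1(\BB)$. It follows that
\[
\|w\|_2^2=(w,\varphi_g)_2=\alpha_s(y,\varphi_g)=0 .
\]
Thus $\chi_CR(s)$ is injective on $E_\infty$. On a subspace of dimension $m+1$ it is bounded below by some $\delta_m>0$, and Lemma \ref{lem:test} applies.
\end{proof}

\section{The critical case}

\quad Now let $\lmb=H_N$, so that $\|y\|_V=\|\tn y\|_2$. For a measurable function $f$ on $\Om$, extended by zero, let $f^\#(|x|)$ be the symmetric decreasing rearrangement of $|f|$, and set
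\begin{equation}\label{eq:kappa}
\kappa(f):=\limsup_{r\to0}\ \log\frac1r\int_0^rf^\#(\rho)\,d\rho\ \in[0,\infty].
\end{equation}
We denote by $v_{in}:=\max\{0,-v\cdot x/|x|\}$ the component of $v$ pointing to the origin.

\begin{theorem}\label{thm:crit}
Let $\lmb=H_N$ and $v\in(L^N(\Om))^N$. Assume that, for some $\delta>0$,
\begin{equation}\label{eq:vcrit}
\kappa\big(|v|\chi_{B(0,\delta)}\big)<\infty\qquad\text{and}\qquad\kappa\big(v_{in}\chi_{B(0,\delta)}\big)<\frac1{2(N-2)} .
\end{equation}
Then \eqref{eq:E1}--\eqref{eq:E3} and all the conclusions (a)--(d) of Theorem \ref{thm:sub} hold. In particular, they hold whenever
\begin{equation}\label{eq:zygmund}
\int_{\Om\cap B(0,\delta)}|v|^N\log^{2N-1}(e+|v|)\,dx<\infty,
\end{equation}
and hence for every $v\in(L^p(\Om))^N$ with $N<p\le\infty$, of any size.
\end{theorem}

Condition \eqref{eq:vcrit} also holds if $|v|\le k|x|^{-1}(\log|x|)^{-2}$ near the origin with $k<\frac1{2(N-2)}$. The next theorem shows that neither the strict bound in \eqref{eq:vcrit} nor the exponent in \eqref{eq:zygmund} can be relaxed.

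\begin{theorem}\label{thm:sharp}
Let $\lmb=H_N$. There is a field $v$, bounded away from the origin, with
\[
\kappa(|v|)=\kappa(v_{in})=\frac1{2(N-2)},\qquad\int_\Om|v|^N\log^\beta(e+|v|)\,dx<\infty\quad\text{for all }\beta<2N-1,
\]
which has the following properties.
\begin{enumerate}
\item[(a)] Estimate \eqref{eq:E2} holds, but the operator \eqref{eq:defA} does not generate a $C_0$-semigroup on $H$. Hence neither does $A+B_2F$, for any bounded $F$.
\item[(b)] Suppose that $0\in\omega_1$ and fix $b_1,\dots,b_m\in H$. The optimal levels corresponding to the bounded fields $v\chi_{\{|x|>\eps\}}$ tend to $\infty$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

Our starting point is to express the convection through $\tn$. For $y,\varphi\in\DD$,
\begin{equation}\label{eq:split}
\alpha(y,\varphi)=(\tn y,\tn\varphi)_2-(ay,\varphi)_2-(\tn y,v\varphi)_2+\nu\int_\Om\frac{v\cdot x}{|x|^2}\,y\varphi\,dx .
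\end{equation}
We therefore have to control the potentials $|v|^2$ and $|v|/|x|$. The next lemma does this by a known method. Symmetrization and the substitution below were used for improved Hardy inequalities in \cite{brevaz,ghoussoub}, and the resulting one-dimensional condition is Hille's non-oscillation criterion \cite{hille}.

\begin{lemma}\label{lem:hardy}
Let $\kappa(f)<k<\infty$ and $\eps>0$. There is $C>0$ such that, for all $y\in\DD$,
\[
\int_\Om\frac{|f|}{|x|}y^2dx\le4k\|y\|_V^2+C\|y\|_2^2,\qquad\int_\Om f^2y^2dx\le\eps\|y\|_V^2+C\|y\|_2^2 .
\]
\end{lemma}
\begin{proof}
Choose $R$ with $|B(0,R)|=|\Om|$. The function $y^\#$ is Lipschitz and vanishes at $r=R$. Put
\[
r=Re^{-t},\qquad\psi(t)=r^\nu y^\#(r),\qquad g(t)=rf^\#(r),\qquad t\ge0 .
\]
Then $\psi(0)=0$, and $\psi,\psi'$ decay exponentially. The P\'olya--Szeg\H{o} and Hardy--Littlewood inequalities give
\begin{equation}\label{eq:PS}
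\|y\|_V^2\ge\Sp\int_0^\infty\big((\psi'+\nu\psi)^2-\nu^2\psi^2\big)dt=\Sp\int_0^\infty\psi'^2dt .
\end{equation}
By the layer-cake formula, the Hardy--Littlewood inequality also holds for three factors. Hence
\[
\int_\Om\frac{|f|}{|x|}y^2dx\le\Sp\int_0^\infty g\psi^2dt,\qquad\int_\Om f^2y^2dx\le\Sp\int_0^\infty g^2\psi^2dt .
\]
For any $T>0$, the parts of these integrals over $(0,T)$ are at most $C_T\|y\|_2^2$, because $f^\#(r)$ and $1/r$ are bounded for $r\ge Re^{-T}$.

Since $f^\#$ is nonincreasing and $k>\kappa(f)$, for $T$ large we have
\[
g(t)\le\int_0^rf^\#d\rho=\int_t^\infty g\,d\tau\le\frac kt,\qquad t\ge T .
\]
Thus $G(t):=\int_{\max\{t,T\}}^\infty g\,d\tau\le k/t$ for all $t>0$. We integrate by parts and use the one-dimensional Hardy inequality $\int_0^\infty t^{-2}\psi^2dt\le4\int_0^\infty\psi'^2dt$:
\[
\int_T^\infty g\psi^2dt=2\int_0^\infty G\psi\psi'dt\le2k\int_0^\infty\frac{|\psi|}t|\psi'|\,dt\le4k\int_0^\infty\psi'^2dt .
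\]
Moreover, $\int_T^\infty g^2\psi^2dt\le\frac kT\int_T^\infty g\psi^2dt$. We take $T\ge4k^2/\eps$ and conclude by \eqref{eq:PS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
On $B(0,\delta)$ we estimate $\int|v|^2y^2$ by Lemma \ref{lem:hardy}. Outside this ball we apply \eqref{eq:LN} to $\eta y$, where $\eta$ is smooth, vanishes near $0$ and equals $1$ for $|x|\ge\delta$. This proves \eqref{eq:E1}. Next,
\begin{equation}\label{eq:outside}
\int_{\Om\setminus B(0,\delta)}\frac{|v|}{|x|}y^2dx\le\delta^{-1}\|vy\|_2\|y\|_2 .
\end{equation}
Together with Lemma \ref{lem:hardy}, this gives $\int_\Om|v||x|^{-1}y^2dx\le C\|y\|_V^2$. Now \eqref{eq:E2} follows from \eqref{eq:split} and the Cauchy--Schwarz inequality. So far only the first condition in \eqref{eq:vcrit} has been used.

By the second condition we can choose $k$ with $\kappa(v_{in}\chi_{B(0,\delta)})<k<\frac1{4\nu}$. From \eqref{eq:split}, \eqref{eq:outside} and Lemma \ref{lem:hardy} we obtain
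\[
\alpha(y,y)\ge(1-4\nu k)\|y\|_V^2-\|y\|_V\|vy\|_2-\nu\delta^{-1}\|vy\|_2\|y\|_2-C\|y\|_2^2 .
\]
By \eqref{eq:E1} and Young's inequality, \eqref{eq:E3} holds with any $\theta\in(0,1-4\nu k)$. The arguments of Section 3 now give (a)--(d).

Finally, assume \eqref{eq:zygmund}. Put $f=|v|\chi_{B(0,\delta)}$, $r=e^{-t}$ and $g(t)=rf^\#(r)$. For each $t$, either $g(t)\le e^{-t/2}$ or $t\le2\log f^\#(r)$. Since $f$ and $f^\#$ are equimeasurable, it follows that $\int_1^\infty g^Nt^{2N-1}dt<\infty$. By H\"older's inequality,
\[
\int_t^\infty g\,d\tau\le\Big(\int_t^\infty g^N\tau^{2N-1}d\tau\Big)^{\frac1N}\Big(\int_t^\infty\tau^{-\frac{2N-1}{N-1}}d\tau\Big)^{\frac{N-1}N}=o\Big(\frac1t\Big).
\]
Hence $\kappa(f)=0$, and \eqref{eq:vcrit} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $t=\log(1/|x|)$. Fix $t_0$ large and define
\[
g(t)=\frac1{4\nu t^2}\Big(1+\frac1{\log t}\Big)\chi_{\{t>t_0\}},\qquad\Phi=\int_{-\infty}^tg\,d\tau,\qquad v=\nabla\Phi=-g(t)\frac x{|x|^2}.
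\]
For $t_0$ large, $v$ is supported in $\Om$ and $|v|=v_{in}=e^tg(t)$ is radially nonincreasing. Therefore $\kappa(|v|)=\lim_{t\to\infty}t\int_t^\infty g\,d\tau=\frac1{4\nu}$. For $0\le\beta<2N-1$, the integral in the statement is at most $C\int_{t_0}^\infty t^{\beta-2N}dt<\infty$. The function $\Phi$ is bounded, and $\Phi=\Phi_\infty+O(1/t)$ as $t\to\infty$ for a constant $\Phi_\infty$.

(a) As noted in the previous proof, $\kappa(|v|)<\infty$ gives \eqref{eq:E1} and \eqref{eq:E2}. Since $\tn(e^\Phi y)=e^\Phi(\tn y+vy)$, multiplication by $e^\Phi$ is bounded on $V$. On $\DD$ we have
\begin{equation}\label{eq:symm}
\alpha(y,e^\Phi\varphi)=\int_\Om e^\Phi\Big(\nabla y\cdot\nabla\varphi-H_N\frac{y\varphi}{|x|^2}-ay\varphi\Big)dx .
\end{equation}
By density the left side is symmetric on $V\times V$. So $A$ is symmetric in $L^2(\Om,e^\Phi dx)$, whose norm is equivalent to that of $H$. If $A$ were a generator, all large real numbers would lie in its resolvent set. It would then be self-adjoint in that space and bounded above. As $\DD\subset D(A)$, we would have
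\begin{equation}\label{eq:semibdd}
\alpha(y,e^\Phi y)\ge-C\|y\|_2^2,\qquad\forall y\in\DD .
\end{equation}

Take $\xi\in C_c^\infty(1,2)$ with $\int\xi^2=1$. For large $k$ let $\psi_k(t)=\sqrt t\,\xi(k^{-1}\log t)$ and $y_k=|x|^{-\nu}\psi_k(t)\in\DD$. Then $\|y_k\|_2^2=\Sp\int e^{-2t}\psi_k^2dt\to0$. Integrating by parts in \eqref{eq:symm}, we get
\[
\alpha(y_k,e^\Phi y_k)=\Sp\int e^\Phi\big(\psi_k'^2-\nu g\psi_k^2\big)dt+o(1).
\]
The substitution $t=e^{k\tau}$ gives
\[
\int\psi_k'^2dt=\frac k4+\frac1k\int_1^2\xi'^2d\tau,\qquad\nu\int g\psi_k^2dt=\frac k4+\frac14\int_1^2\frac{\xi^2}{\tau}d\tau .
\]
On the support of $\psi_k$ we have $e^\Phi=e^{\Phi_\infty}+O(e^{-k})$. Hence
\begin{equation}\label{eq:negative}
\limsup_{k\to\infty}\alpha(y_k,e^\Phi y_k)\le-\tfrac18\Sp e^{\Phi_\infty}<0,
\end{equation}
which contradicts \eqref{eq:semibdd}. The assertion on $A+B_2F$ follows, since bounded perturbations of generators are generators.

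(b) We use eigenfunctions that concentrate at the pole, as Ervedoza \cite{ervedoza} did for regularized supercritical potentials. The truncated field is $\nabla\Phi_\eps$, where $\Phi_\eps$ is continuous, equals $\Phi$ for $|x|\ge\eps$ and is constant for $|x|\le\eps$. The functions $\Phi_\eps$ are uniformly bounded. By Theorem \ref{thm:crit} and the argument in (a), the corresponding operator $A_\eps$ is self-adjoint in $L^2(\Om,e^{\Phi_\eps}dx)$, is bounded above and has compact resolvent. Each $y_k$ is supported in $\{|x|>\eps\}$ for small $\eps$. By \eqref{eq:negative} and $\|y_k\|_2\to0$, the largest eigenvalue $\mu_\eps$ of $A_\eps$ tends to $+\infty$.

Let $f_\eps$ be an associated eigenfunction, normalized so that $p_\eps:=e^{\Phi_\eps}f_\eps$ has norm $1$ in $H$. Then $A_\eps^*p_\eps=\mu_\eps p_\eps$. If $\eta$ is smooth and vanishes near $0$, testing the equation for $f_\eps$ with $\eta^2p_\eps$ gives
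\[
\mu_\eps\int_\Om e^{\Phi_\eps}\eta^2f_\eps^2dx\le\int_\Om e^{\Phi_\eps}\Big(|\nabla\eta|^2+\eta^2\Big(\frac{H_N}{|x|^2}+a\Big)\Big)f_\eps^2dx\le C_\eta .
\]
So $p_\eps\to0$ in $L^2$ outside every neighbourhood of the origin. Consequently $B_2^*p_\eps\to0$, while $w_\eps:=\chi_1p_\eps$ satisfies $\|w_\eps\|_2\to1$.

Let $F$ be stabilizing for $A_\eps$, and put $y=(\mu_\eps-A_\eps-B_2F)^{-1}w_\eps$. We pair the identity $(\mu_\eps-A_\eps)y=w_\eps+B_2Fy$ with $p_\eps$ and use \eqref{eq:transfer}:
\[
\|w_\eps\|_2^2=-Fy\cdot B_2^*p_\eps\le\|G_F\|\,\|w_\eps\|_2\,|B_2^*p_\eps| .
\]
The optimal level is therefore at least $\|w_\eps\|_2/|B_2^*p_\eps|$, which tends to $\infty$.
\end{proof}

\section{The case of a small attenuation level}

\quad By assertion (d), small levels force us to increase the number of actuators. Let $m_*(\gamma)$ be the least $m\ge0$ for which there are $b_1,\dots,b_m\in H$ with $\gamma_*<\gamma$. The $b_j$ may depend on $\gamma$, and no constraint is placed on their supports or norms.

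\begin{theorem}\label{thm:weyl}
Let $\lmb$ and $v$ be as in Theorem \ref{thm:sub} or Theorem \ref{thm:crit}. For every $\gamma>0$ the number $m_*(\gamma)$ is finite. With $m_*(\gamma)$ suitable actuators, \eqref{eq:riccati} has a stabilizing solution $P$, and $\tilde F=-B_2^*P$ solves the $H^\infty$-control problem at level $\gamma$. Moreover, $m_*(\gamma)\to\infty$ as $\gamma\to0$, and
\begin{equation}\label{eq:weyl}
\lim_{\gamma\to0}\gamma^{N/2}m_*(\gamma)=c_N|\omega_1\cap\Om_C| .
\end{equation}
\end{theorem}

The limit is zero if the two sets are disjoint. To describe that case, put
\[
d_1(x):=\operatorname{dist}(x,\omega_1),\qquad d_C(x):=\operatorname{dist}(x,\Om_C),\qquad d:=d_1+d_C,
\]
and $S_r:=\{x\in\Om;\ d(x)\le r\}$. We write $f\asymp g$ when $f/g$ stays between two positive constants.

\begin{theorem}\label{thm:contact}
Under the hypotheses of Theorem \ref{thm:weyl}, let $\omega_1$ and $\Om_C$ have Lipschitz boundaries. There are $c,C>0$ such that, for small $\gamma$,
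\begin{equation}\label{eq:contact}
c\,\gamma^{-N/2}|S_{\sqrt\gamma}|\le m_*(\gamma)\le C\int_\Om\Big(\frac{\log(1+d/\sqrt\gamma)}{d}\Big)^Ndx,
\end{equation}
where the integrand equals $\gamma^{-N/2}$ on $\{d=0\}$. In particular:
\begin{enumerate}
\item[(a)] if $|S_r|\asymp r^{N-\sigma}$ as $r\to0$ for some $\sigma\in(0,N]$, then $m_*(\gamma)\asymp\gamma^{-\sigma/2}$;
\item[(b)] if $\overline{\omega_1}\cap\overline{\Om_C}=\emptyset$, then $m_*(\gamma)=O(\log^N(1/\gamma))$.
\end{enumerate}
\end{theorem}

For $\Om_C=\Om\setminus\overline{\omega_1}$ we have $\sigma=N-1$. For two externally tangent balls, $d\asymp|x_N|+|x'|^2$ in suitable coordinates at the contact point, so $\sigma=\frac{N-1}2$. We do not claim that the exponent in (b) is optimal.

We first recall some facts on eigenvalue counting. For a closed quadratic form $Q$, bounded below and with discrete spectrum, let $\NN(Q)$ be the number of its nonpositive eigenvalues. This is the largest dimension of a subspace on which $Q\le0$. Let $0\le W\in L^\infty(\Om)$. For forms on $H_0^1(\Om)$, the Cwikel--Lieb--Rozenblum inequality and Weyl's law read (see \cite{birman,frank})
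\begin{align}
\NN\Big(\|\nabla\zeta\|_2^2-\int_\Om W\zeta^2dx\Big)&\le C_N\int_\Om W^{N/2}dx,\label{eq:CLR}\\
\lim_{\Lambda\to\infty}\Lambda^{-N/2}\NN\Big(\|\nabla\zeta\|_2^2-\Lambda\int_\Om W\zeta^2dx\Big)&=c_N\int_\Om W^{N/2}dx.\label{eq:weylW}
\end{align}
For a smooth bounded open set $\OO$, let $E_\Lambda(\OO)\subset H_0^2(\OO)$ be the span of the Dirichlet eigenfunctions of $\Delta^2$ with eigenvalues at most $\Lambda^2$. Then (see \cite{agmon,birman})
\begin{equation}\label{eq:plate}
\lim_{\Lambda\to\infty}\Lambda^{-N/2}\dim E_\Lambda(\OO)=c_N|\OO| .
\end{equation}

Our actuators are the low modes of an auxiliary symmetric form. The construction combines modal feedback \cite{triggiani} with the exponential weights used for heat kernel bounds \cite{davies}. For a Lipschitz function $\phi$ on $\overline\Om$ and $\zeta\in V$, set
\begin{align}
W_\phi&:=\tfrac12\big(\chi_1e^{2\phi}+\chi_Ce^{-2\phi}\big),\notag\\
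Q_{\gamma,\phi}(\zeta)&:=\alpha(\zeta,\zeta)+\int_\Om\big(v\cdot\nabla\phi-|\nabla\phi|^2-\gamma^{-1}W_\phi\big)\zeta^2dx .\label{eq:Q}
\end{align}
This form is continuous on $V$. Since $|v\cdot\nabla\phi|\le|v|^2+|\nabla\phi|^2$, estimates \eqref{eq:E1} and \eqref{eq:E3} give
\begin{equation}\label{eq:Qlower}
Q_{\gamma,\phi}(\zeta)\ge\frac\theta2\|\zeta\|_V^2-\int_\Om\big(C_0+2|\nabla\phi|^2+\gamma^{-1}W_\phi\big)\zeta^2dx,
\end{equation}
with $C_0$ independent of $\gamma$ and $\phi$. So $Q_{\gamma,\phi}$ is closed and bounded below, and its spectrum is discrete.

\begin{lemma}\label{lem:construct}
For every $\gamma>0$ and every Lipschitz function $\phi$, we have $m_*(\gamma)\le\NN(Q_{\gamma,\phi})$.
\end{lemma}
\begin{proof}
Write $Q=Q_{\gamma,\phi}$ and $m=\NN(Q)$. Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $Q$, with eigenfunctions $e_j$ orthonormal in $H$. Choose $\beta>0$ with $\gamma\beta^2/2>|\mu_1|$. Then, for some $\delta_0>0$,
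\begin{equation}\label{eq:gap}
Q(\zeta)+\frac{\gamma\beta^2}2\sum_{j=1}^m(\zeta,e_j)_2^2\ge\delta_0\|\zeta\|_2^2,\qquad\forall\zeta\in V .
\end{equation}
Define the actuators and the feedback by
\[
b_j=\beta e^{-\phi}e_j,\qquad(Fy)_j=-\gamma\beta\,(e^\phi y,e_j)_2,\qquad j=1,\dots,m .
\]
Let $y$ be the classical solution of \eqref{eq:system} with $u=Fy$, $y_0\in D(A)$ and $w\in C_c^1(\R_+;H)$. Put $\zeta=e^\phi y$. We have
\[
\alpha(e^{-\phi}\zeta,e^\phi\zeta)=\alpha(\zeta,\zeta)+\int_\Om\big(v\cdot\nabla\phi-|\nabla\phi|^2\big)\zeta^2dx,
\]
by direct computation for $\zeta\in\DD$ and by density for $\zeta\in V$. Testing the equation with $e^{2\phi}y$ therefore gives
\[
\frac12\frac d{dt}\|\zeta\|_2^2+Q(\zeta)+\frac1\gamma\int_\Om W_\phi\zeta^2dx+\gamma\beta^2\sum_{j=1}^m(\zeta,e_j)_2^2=(w,\chi_1e^\phi\zeta)_2 .
\]
The right side is at most $\frac\gamma2\|w\|_2^2+\frac1{2\gamma}\int_\Om\chi_1e^{2\phi}\zeta^2dx$. Also,
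\[
\|z\|_Z^2=\int_\Om\chi_Ce^{-2\phi}\zeta^2dx+\gamma^2\beta^2\sum_{j=1}^m(\zeta,e_j)_2^2 .
\]
Combining these relations with \eqref{eq:gap}, we arrive at
\[
\frac12\frac d{dt}\|\zeta\|_2^2+\delta_0\|\zeta\|_2^2+\frac1{2\gamma}\|z\|_Z^2\le\frac\gamma2\|w\|_2^2 .
\]
For $w=0$ this shows that $F$ is stabilizing. For $y_0=0$ we integrate in time and use $\|z\|_Z^2\le C\|\zeta\|_2^2$. By density, $(1+2\gamma\delta_0/C)\|G_F\|^2\le\gamma^2$, so $\|G_F\|<\gamma$.
\end{proof}

Inequality \eqref{eq:CLR} cannot be applied to the Hardy potential itself, so we separate the pole by the usual localization formula. For small $\rho>0$ choose smooth functions $\eta_0,\eta_1$ such that $\eta_0^2+\eta_1^2=1$, $\eta_0=1$ on $B(0,\rho)$, $\operatorname{supp}\eta_0\subset B(0,2\rho)$ and
\[
J_\rho:=|\nabla\eta_0|^2+|\nabla\eta_1|^2\le C\rho^{-2}\chi_{\{\rho<|x|<2\rho\}} .
\]
Put $\zeta_i=\eta_i\zeta$. Since $\eta_0\nabla\eta_0+\eta_1\nabla\eta_1=0$, we have
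\begin{equation}\label{eq:IMS}
\alpha(\zeta,\zeta)=\sum_{i=0}^1\Big(\alpha(\zeta_i,\zeta_i)-\int_\Om J_\rho\zeta_i^2dx\Big),
\end{equation}
first on $\DD$ and then on $V$. The same identity holds for $\|\cdot\|_V^2$. The map $\zeta\mapsto(\zeta_0,\zeta_1)$ is injective. Hence an inequality $Q(\zeta)\ge Q_0(\zeta_0)+Q_1(\zeta_1)$ implies $\NN(Q)\le\NN(Q_0)+\NN(Q_1)$.

\begin{lemma}\label{lem:count}
Let $L>0$. For small $h>0$ and $0\le W\le Lh^{-2}$, the following bound holds for the form on $V$:
\[
\NN\Big(\|\zeta\|_V^2-\int_\Om W\zeta^2dx\Big)\le C_N'\int_\Om W^{N/2}dx+C_L\log\frac1h .
\]
Here $C_N'$ depends only on $N$, and $C_L$ is independent of $h$ and $W$.
\end{lemma}
\begin{proof}
We localize with $\rho=h$. The form is at least $Q_0(\zeta_0)+Q_1(\zeta_1)$, where
\[
Q_0(\zeta)=\|\zeta\|_V^2-\frac{L+C}{h^2}\|\zeta\|_2^2,\qquad Q_1(\zeta)=\|\nabla\zeta\|_2^2-\int_\Om\Big(W+\frac{C}{|x|^2}\chi_{\{|x|>h\}}\Big)\zeta^2dx .
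\]
We consider $Q_0$ on the space $V$ of the ball $B(0,2h)$, and $Q_1$ on $H_0^1(\Om)$. The number $\NN(Q_0)$ is finite by the compact embedding, and independent of $h$ by scaling. To $Q_1$ we apply \eqref{eq:CLR}, noting that $\int_{\Om\cap\{|x|>h\}}|x|^{-N}dx\le C\log(1/h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
Lemma \ref{lem:construct} with $\phi=0$ shows that $m_*(\gamma)<\infty$. The statement on the Riccati equation follows from assertion (b) of Theorems \ref{thm:sub} and \ref{thm:crit}, and $m_*(\gamma)\to\infty$ follows from assertion (d). It remains to prove \eqref{eq:weyl}.

\emph{Upper bound.} Fix $\phi\in C^\infty(\overline\Om)$, $\eps\in(0,1)$ and a small $\rho>0$, and apply \eqref{eq:IMS} to $Q_{\gamma,\phi}$. For $\zeta_0$ we use \eqref{eq:Qlower}. On the support of $\zeta_1$ the Hardy potential is bounded, and by \eqref{eq:LN} the terms containing $v$ are at most $\eps\|\nabla\zeta_1\|_2^2+C\|\zeta_1\|_2^2$ in absolute value. All the bounded coefficients that do not involve $\gamma$ add up to less than $\eps/\gamma$ once $\gamma$ is small. With $L=2(\|W_\phi\|_\infty+1)/\theta$ we obtain
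\begin{align*}
Q_{\gamma,\phi}(\zeta)\ge{}&\frac\theta2\Big(\|\zeta_0\|_V^2-\frac L\gamma\int_{B(0,2\rho)}\zeta_0^2dx\Big)\\
&+(1-\eps)\|\nabla\zeta_1\|_2^2-\frac1\gamma\int_\Om(W_\phi+\eps)\zeta_1^2dx .
\end{align*}
Lemma \ref{lem:construct}, Lemma \ref{lem:count} with $h=\sqrt\gamma$, and \eqref{eq:weylW} now give
\[
\limsup_{\gamma\to0}\gamma^{N/2}m_*(\gamma)\le C_N'L^{N/2}|B(0,2\rho)|+c_N\int_\Om\Big(\frac{W_\phi+\eps}{1-\eps}\Big)^{N/2}dx .
\]
Letting $\rho,\eps\to0$, we get
\begin{equation}\label{eq:upperphi}
\limsup_{\gamma\to0}\gamma^{N/2}m_*(\gamma)\le c_N\int_\Om W_\phi^{N/2}dx .
\end{equation}
By mollification and dominated convergence, \eqref{eq:upperphi} extends to all $\phi\in L^\infty(\Om)$. Take $\phi=k(\chi_C-\chi_1)$. Then $W_\phi=1$ on $\omega_1\cap\Om_C$ and $W_\phi\le e^{-2k}$ elsewhere. Letting $k\to\infty$ gives the upper bound in \eqref{eq:weyl}.

\emph{Lower bound.} We may assume that $\omega_1\cap\Om_C\ne\emptyset$. Fix $s>s_0$, $\eps>0$ and a smooth open set $\OO\subset\subset(\omega_1\cap\Om_C)\setminus\{0\}$. Let $y\in H_0^2(\OO)$, extended by zero. Applying \eqref{eq:LN} to the first derivatives of $y$, we see that $y\in D(A)$ and
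\[
\|(s-A)y\|_2\le(1+\eps)\|\Delta y\|_2+C\|y\|_2,
\]
where $C$ is independent of $y$. For small $\gamma$, put $\Lambda=(\gamma^{-1}-C)/(1+\eps)$ and $E=(s-A)E_\Lambda(\OO)$. Every $w=(s-A)y\in E$ vanishes outside $\omega_1$ and satisfies
\[
\|\chi_CR(s)w\|_2=\|y\|_2\ge\gamma\|w\|_2 .
\]
By Lemma \ref{lem:test}, $m_*(\gamma)\ge\dim E=\dim E_\Lambda(\OO)$. Then \eqref{eq:plate} yields
\[
\liminf_{\gamma\to0}\gamma^{N/2}m_*(\gamma)\ge(1+\eps)^{-N/2}c_N|\OO| .
\]
We finish by letting $\eps\to0$ and exhausting $(\omega_1\cap\Om_C)\setminus\{0\}$ by such sets $\OO$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contact}]
\emph{Upper bound.} This time the weight depends on $h:=\sqrt\gamma$. Let
\[
\ell(r):=\frac{\log(1+r/h)}r=\int_0^1\frac{d\tau}{h+\tau r},\qquad\phi:=(d_1-d_C)\,\ell(d).
\]
The integral formula shows that $\ell$ is decreasing, that $(h+r)^{-1}\le\ell(r)\le h^{-1}$, and that $r|\ell'(r)|\le\ell(r)$. Since $|d_1-d_C|\le d$, we get $|\nabla\phi|\le4\ell(d)$. On $\omega_1$ we have $e^{\phi}=h/(h+d)$, and on $\Om_C$ we have $e^{-\phi}=h/(h+d)$. Hence $\gamma^{-1}W_\phi\le\ell(d)^2$. As $d$ is bounded, we also have $\ell(d)\ge c\log(1/h)$ on $\Om$. So, for small $h$, \eqref{eq:Qlower} gives
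\[
Q_{\gamma,\phi}(\zeta)\ge\frac\theta2\|\zeta\|_V^2-34\int_\Om\ell(d)^2\zeta^2dx .
\]
By Lemmas \ref{lem:construct} and \ref{lem:count},
\[
m_*(\gamma)\le C\int_\Om\ell(d)^Ndx+C\log\frac1h\le C'\int_\Om\ell(d)^Ndx .
\]

\emph{Lower bound.} Let $M\ge4$ be a constant to be fixed below, let $r>0$ be small, and put $s=r^{-2}$. Choose a maximal family $x_1,\dots,x_n$ in $S_r\setminus B(0,2Mr)$ with mutual distances at least $2Mr$. By maximality,
\begin{equation}\label{eq:packing}
(n+1)\,|B(0,2Mr)|\ge|S_r| .
\end{equation}
The balls $B(x_j,Mr)$ are disjoint and lie in $\{|x|\ge Mr\}$. They lie in $\Om$ for small $r$, because $\omega_1\subset\subset\Om$. Since $d(x_j)\le r$ and the boundaries are Lipschitz, there is $c_0>0$ such that
\[
|\omega_1\cap B(x_j,2r)|\ge c_0r^N,\qquad|\Om_C\cap B(x_j,2r)|\ge c_0r^N .
\]

Let $w_j$ be the characteristic function of $\omega_1\cap B(x_j,2r)$, and let $g_j\in H^2(\R^N)$ solve $(s-\Delta)g_j=w_j$ in $\R^N$. By the Fourier transform,
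\begin{equation}\label{eq:gj}
\|g_j\|_{L^2(\R^N)}+r\|\nabla g_j\|_{L^2(\R^N)}+r^2\|\Delta g_j\|_{L^2(\R^N)}\le3r^2\|w_j\|_2 .
\end{equation}
The kernel of $(s-\Delta)^{-1}$ is $r^{2-N}\mathcal K(|x|/r)$, where the Bessel kernel $\mathcal K$ is positive and decreasing. Therefore $g_j\ge c_0\mathcal K(4)r^2$ on $B(x_j,2r)$.

Fix $\eta\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,\frac12)$. Put $\vartheta_j(x)=\eta((x-x_j)/(Mr))$ and $y_j=\vartheta_jg_j\in D(A)$. Since $\vartheta_j=1$ on $B(x_j,2r)$, we have
\begin{equation}\label{eq:observed}
\|\chi_Cy_j\|_2\ge c_1r^2\|w_j\|_2,
\end{equation}
with $c_1\in(0,2]$ independent of $j$, $r$ and $M$. Moreover, $(s-A)y_j=w_j+f_j$, where
\[
f_j=-2\nabla\vartheta_j\cdot\nabla g_j-g_j\Delta\vartheta_j-(\lmb|x|^{-2}+a)y_j-v\cdot\nabla y_j .
\]
The Sobolev inequality and \eqref{eq:gj} give $\|\nabla y_j\|_{L^{2N/(N-2)}}\le C\|\Delta y_j\|_2\le C\|w_j\|_2$. Hence
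\[
\|f_j\|_2\le C\Big(\frac1M+r^2+\|v\|_{L^N(B(x_j,Mr))}\Big)\|w_j\|_2,
\]
with $C$ independent of $j$, $r$ and $M$. We fix $M$ large. By the absolute continuity of $\int|v|^N$, we then have $\|f_j\|_2\le\frac{c_1}4\|w_j\|_2$ for all $j$ and all small $r$. By Lemma \ref{lem:gen}, we also have $\|R(s)\|\le2r^2$ for small $r$.

For $w=\sum t_jw_j$ we can write $R(s)w=\sum t_jy_j-R(s)\sum t_jf_j$. Terms with different indices have disjoint supports, so \eqref{eq:observed} gives
\[
\|\chi_CR(s)w\|_2\ge c_1r^2\|w\|_2-2r^2\frac{c_1}4\|w\|_2=\frac{c_1r^2}2\|w\|_2 .
\]
Take $r=\sqrt{2\gamma/c_1}\ge\sqrt\gamma$. Lemma \ref{lem:test} gives $m_*(\gamma)\ge n$. Since $m_*(\gamma)\ge1$ for small $\gamma$, we obtain $2m_*(\gamma)\ge n+1$. The lower bound in \eqref{eq:contact} now follows from \eqref{eq:packing}.

\emph{Consequences.} Assertion (b) and the lower bound in (a) are immediate from \eqref{eq:contact}. In case (a), the bound $|S_r|\le Cr^{N-\sigma}$ holds for all $r>0$, because $\Om$ is bounded and $\sigma\le N$. A dyadic decomposition then gives
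\[
\int_\Om\ell(d)^Ndx\le h^{-N}|S_h|+\sum_{j\ge0}\ell(2^jh)^N|S_{2^{j+1}h}|\le Ch^{-\sigma}\sum_{j\ge0}(j+1)^N2^{-j\sigma}\le C'\gamma^{-\sigma/2},
\]
which is the upper bound in (a).
\end{proof}

\end{document}
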